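\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{OPTIMAL COMPRESSIVE SENSING RECOVERY ERROR FOR GENERATIVE MODELS WITH STRUCTURED LATENT VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative prior can remain useful at very high compression when its latent variable splits into a short codeword and a longer vector of small details. We determine the worst-case uniform recovery error for this class of priors under Gaussian measurements. One formula gives the error up to absolute constants, for every number of measurements, noise level and representation error. Least squares over the range of the generator attains it, and no decoder does better. No other measurement matrix of comparable energy does better either, once the codeword dimension is at least the logarithm of the signal dimension. The result strengthens both parts of the recovery theorem of Xu, Zeng and Romberg and describes the whole transition between them.
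\end{abstract}

\section{INTRODUCTION}
Compressive sensing (CS) asks for an estimate of a signal $x^*\in\R^N$ from data $y=\Phi x^*+w$, where $\Phi$ has $M<N$ rows and $w$ is noise. Some prior knowledge of $x^*$ is indispensable. A generative prior supplies it by placing $x^*$ near the range of a map $G$ with $L$ inputs.

Xu, Zeng and Romberg \cite{xzr} studied generators $G(c,v)$ whose inputs have unequal influence. The codeword $c\in\R^D$ determines the signal up to a distance $\beta$, and the other $L-D$ inputs fill in details. Write $\eta$ for the distance from $x^*$ to the range, and $R$ for the Lipschitz constant times the size of the relevant latent ball. Their main theorem says that on the order of $D\log(R/\delta)$ Gaussian measurements give an error of order
\begin{equation}\label{eq:old}
\sqrt{N/M}\,\eta+\sqrt{N/M}\,\beta+\|w\|+\delta ,
\end{equation}
and that on the order of $L\log(R/\delta)$ measurements remove the term in $\beta$. Their proof covers all signals with one draw of $\Phi$. It leaves open how much the details must really be amplified, what happens below and between the two thresholds, and whether another decoder or matrix could do better.

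In this paper we answer these questions with matching upper and lower bounds. The factor $\sqrt{N/M}$ on $\beta$ is replaced by a factor that is at most
\begin{equation}\label{eq:lambda0}
\lambda_0=\min\Big\{\frac NM,\ 1+\frac{2(L-D)}{M}\log\frac{eR_v}{\beta}\Big\}^{1/2},
\end{equation}
where $R_v$ is the scale $R$ of the detail variable. For $2D<M\le 2L$ this factor is the correct one. For $M>2L$ the correct factor depends on the noise. As the noise decreases, the error first crosses a plateau, on which it improves only logarithmically, and then falls to zero with exponent exactly $1-2L/M$.

To our knowledge, this is the first sharp recovery bound for generators with structured latent variables. It needs no lower bound on $M$, and its constants depend on none of the parameters.

\section{Related Work}
Bora et al.\ \cite{bora} proved that on the order of $L\log(R/\delta)$ measurements recover a fixed signal with error $\mathcal O(\eta+\|w\|+\delta)$. This count is optimal for unstructured Lipschitz generators \cite{kkp,ls}. Later work treats general prior distributions \cite{jalal}, uniform recovery from nonlinear data \cite{chen}, linear generators of adjustable dimension \cite{lihand}, and exact recovery for networks with a sigmoid output \cite{spy}. The matrix deviation inequality \cite{lmpv} applies to any set, and it can already replace the term $\sqrt{N/M}\beta$ by a Gaussian width. The resulting bounds are linear in the noise and carry an additive floor. The factor $\sqrt{N/M}$ on $\eta$ is known to be unavoidable in uniform guarantees for sparse and more general models \cite{cdd,bourrier}.

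Smaller values of $M$ are studied in embedding theory. A typical linear map into $\R^M$ is injective on a set of box dimension $d<M/2$ \cite{syc}. Hunt and Kaloshin \cite{hk} showed that its inverse is H\"older with every exponent below $1-2d/M$. Pointwise exponents below $1-d/M$, with examples showing that this threshold is sharp, appear in \cite{bgs}. Jalali and Maleki \cite{jm} gave related finite-sample bounds for compression codes. These results describe the model by one dimension or one code rate. We reach the endpoint exponents for Lipschitz generators, with absolute constants, and we determine how the two latent scales interact.

Our proofs borrow several ideas. Combining small-ball estimates with dyadic shells comes from embedding theory \cite{hk}. Replacing a union bound by an integral is in the spirit of Garsia, Rodemich and Rumsey \cite{grr}. The passage from distances to recovery follows \cite{bora,xzr}. The lower bound uses randomized rounding, the extreme-point argument familiar from Carath\'eodory's theorem and from \cite{bf}, and the null space argument of \cite{cdd}.

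\section{ALGORITHMS}
Throughout, $1\le D\le L$, $k=L-D$ and $1\le M<N$. Vector norms are Euclidean, and $\setB^D(r)$ is the closed ball of radius $r$ about the origin of $\R^D$. Let $\setZ=\setB^D(r_c)\times\setB^k(r_v)$. We call $G:\setZ\to\R^N$ \emph{admissible} if it is $T$-Lipschitz and
\[
\|G(c,v_1)-G(c,v_2)\|\le\beta\qquad\text{for all }(c,v_1),(c,v_2)\in\setZ .
\]
These are the hypotheses of \cite{xzr}. Put $\setX=G(\setZ)$, $R_c=2Tr_c$ and $R_v=2Tr_v$. We assume
\[
0<\beta\le\min\{R_c,R_v\}.
\]
The upper bounds still apply to every generator. A value $\beta>R_v$ can be replaced by $R_v$, and $r_c$ can be enlarged by composing $G$ with the projection onto $\setB^D(r_c)$. Unstructured generators are the case $k=0$, $\beta=R_v=R_c$.

We analyze the decoder of \cite{bora,xzr}, with an optimization error $\tau\ge0$. It returns any $\hat x\in\setX$ such that
\begin{equation}\label{eq:decoder}
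\|y-\Phi\hat x\|\le\min_{x\in\setX}\|y-\Phi x\|+\tau .
\end{equation}
It does not need to know $\beta$, $T$ or the noise level. We compare it with the best of all decoders $\Delta:\R^M\to\R^N$, whose error is
\[
\setE(G,\Phi;\eta,\sigma)=\inf_\Delta\ \sup\big\{\|x^*-\Delta(\Phi x^*+w)\|:\ \operatorname{dist}(x^*,\setX)\le\eta,\ \|w\|\le\sigma\big\}.
\]

\section{Theoretical recovery guarantee}
The error is described by a function of an effective noise level $t\ge0$. The index $p=2$ refers to recovery of all signals with one matrix, and $p=1$ to recovery of a fixed signal. With $a_+=\max\{a,0\}$, $\log_+a=\log\max\{a,1\}$ and $0^0=1$, define
\[
\theta_D=\Big(1-\frac{pD}{M}\Big)_+,\qquad \theta_L=\Big(1-\frac{pL}{M}\Big)_+,
\]
\[
\Lambda(t)=\Big(\frac{eR_v}{\beta}\Big)^{pk/M}\min\Big\{1,\frac t\beta\Big\}^{\theta_L},\qquad
\lambda(t)=\min\Big\{\frac NM,\ 1+\log_+\Lambda(t)\Big\}^{1/2},
\]
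\begin{equation}\label{eq:psi}
\Psi_p(t)=R_c\,\min\{1,\Lambda(t)\}\,\min\Big\{1,\frac{t+\lambda(t)\beta}{R_c}\Big\}^{\theta_D}.
\end{equation}
A matrix is called Gaussian if its entries are i.i.d.\ $\mathcal N(0,1/M)$.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c_0>0$ with the following properties.

\emph{(a) Recovery.} Let $G$ be admissible, let $\Phi\in\R^{M\times N}$ be Gaussian, and write $\eta=\operatorname{dist}(x^*,\setX)$. With probability at least $1-e^{-M}$, for all $x^*$, $w$, $\tau$ and every $\hat x$ satisfying (\ref{eq:decoder}),
\begin{equation}\label{eq:uniform}
\|x^*-\hat x\|\le\eta+C\,\Psi_2\big(\sqrt{N/M}\,\eta+\|w\|+\tau\big).
\end{equation}
For each fixed $x^*$, with probability at least $1-e^{-M}$, for all $w$, $\tau$ and every such $\hat x$,
\begin{equation}\label{eq:fixed}
\|x^*-\hat x\|\le\eta+C\,\Psi_1\big(\eta+\|w\|+\tau\big).
\end{equation}

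\emph{(b) Optimality among decoders.} For all $\eta,\sigma\ge0$ there is an admissible $G$ such that a Gaussian $\Phi$ satisfies, with probability at least $0.9$,
\[
\setE(G,\Phi;\eta,\sigma)\ge c_0\Big(\eta+\Psi_2\big(\sqrt{N/M}\,\eta+\sigma\big)\Big).
\]

\emph{(c) Optimality among matrices.} For all $\eta,\sigma\ge0$ there is an admissible $G$ such that every $\Phi\in\R^{M\times N}$ with $\|\Phi\|_F^2\le4N$ satisfies
\[
\setE(G,\Phi;\eta,\sigma)\ge c_0\Big(\eta+N^{-2/D}\,\Psi_2\big(\sqrt{N/M}\,\eta+\sigma\big)\Big).
\]
If $\sigma=0$, the condition on $\|\Phi\|_F$ is not needed.

\emph{(d) Sharpness for a fixed signal.} For every $\sigma\ge0$ there are an admissible $G$ and $x^*\in\setX$ such that, with probability at least $0.9$ over a Gaussian $\Phi$, some $w$ with $\|w\|\le\sigma$ and some $\hat x$ satisfying (\ref{eq:decoder}) with $\tau=0$ have $\|x^*-\hat x\|\ge c_0\Psi_1(\sigma)$.
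\end{theorem}

Parts (a) and (b) identify the worst-case uniform error for every choice of the parameters. There are three regimes.
\begin{itemize}
\item If $M\le2D$, then $\Psi_2=R_c$, the order of the largest possible diameter of the range.
\item If $2D<M\le2L$, then $\lambda(t)$ equals $\lambda_0$ from (\ref{eq:lambda0}). Even without noise, the optimal error is of order $R_c\min\{1,\lambda_0\beta/R_c\}^{1-2D/M}$.
\item If $M>2L$, then $\lambda(t)$ decreases from $\lambda_0$ to $1$ as $t$ decreases from $\beta$. This is the plateau. Once $\Lambda(t)<1$, the function $\Psi_2(t)$ is of order $R_c^{2D/M}R_v^{2k/M}t^{1-2L/M}$, with no floor.
\end{itemize}

Both parts of the theorem in \cite{xzr} follow, up to absolute constants. If $0<\delta<R_c$ and $M\ge2D\log(eR_c/\delta)$, then (\ref{eq:psi}) gives $\Psi_2(t)\le e(t+\lambda_0\beta+\delta)$. This is (\ref{eq:old}) with $\lambda_0$ as the coefficient of $\beta$, and $\lambda_0$ stays bounded as $N\to\infty$. Next let $R=\max\{R_c,R_v\}$. For $M>pL$, Lemma \ref{lm:holder} below shows that (a) also holds with $t\max\{1,R/t\}^{pL/M}$ in place of $\Psi_p(t)$. This is at most $e(t+\delta)$ when $0<\delta<R$ and $M\ge pL\log(eR/\delta)$. For $p=2$ we obtain the second part of \cite{xzr}, and for $p=1$ the Lipschitz bound of \cite{bora}.

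The factor $N^{-2/D}$ in (c) is at least $e^{-2}$ when $D\ge\log N$. Some condition of this kind is necessary. For $D=L=1$ the range is a curve that lies within $R_c/M$ of an $M$-dimensional subspace. Measuring that subspace gives error at most $\eta+R_c/M$ when $\sigma=0$. Yet $\Psi_2(\sqrt{N/M}\eta)=R_c$ for $N=M^3$ and $\eta=R_c/M$.

Part (d) concerns only the decoder (\ref{eq:decoder}). For a fixed signal one can avoid amplifying the details by freezing $v$ and counting them as representation error. Parts (b) and (c) show that uniform recovery has no such remedy.

\subsection{Proof of the main theorem}
We rescale the latent variables so that $T=1$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line. Fix $p\in\{1,2\}$, write $\Psi=\Psi_p$, and let $A(s)=R_c^{1-\theta_D}s^{\theta_D}$. Then
\begin{equation}\label{eq:psiA}
\Psi(t)=\min\{1,\Lambda(t)\}\min\{R_c,A(t+\lambda(t)\beta)\},\qquad \beta\le A(\beta)\le R_c .
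\end{equation}
The function $\Psi$ is nondecreasing. For $a\ge1$ we have $\Lambda(at)\le a\Lambda(t)$ and $\lambda(at)\le a\lambda(t)$, and hence
\begin{equation}\label{eq:doubling}
\Psi(at)\le a^2\Psi(t).
\end{equation}

The upper bound rests on two standard estimates.
\begin{lemma}\label{lm:gauss}
Let $\Phi$ be Gaussian.

(i) For $u\ne0$ and $s\ge0$, $\Prob(\|\Phi u\|\le s)\le(\sqrt e\,s/\|u\|)^M$.

(ii) Let $f$ be an $\ell$-Lipschitz map into $\R^N$, defined on a compact subset of a ball of radius $r$ in $\R^q$, with $\|f\|\le b$. For $a\ge0$,
\[
\Prob\Big(\sup_z\|\Phi f(z)\|>\ell r\sqrt{q/M}+(1+a)b\Big)\le e^{-Ma^2/2}.
\]
\end{lemma}
Part (i) follows from the Chernoff bound $\Prob(\chi^2_M\le Mx)\le(xe^{1-x})^{M/2}$ for $x\le1$. For (ii), unit vectors $u,u'\in\R^M$ satisfy
\[
\|uf(z)^T-u'f(z')^T\|_F^2=\|f(z)-f(z')\|^2+\langle f(z),f(z')\rangle\|u-u'\|^2\le\ell^2\|z-z'\|^2+b^2\|u-u'\|^2 .
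\]
The Sudakov--Fernique inequality therefore compares $\sqrt M\langle\Phi f(z),u\rangle$ with $\ell\langle g,z\rangle+b\langle g',u\rangle$, where $g,g'$ are independent standard Gaussian vectors. It bounds the mean of $\sup_z\|\Phi f(z)\|$ by $\ell r\sqrt{q/M}+b$. This supremum is $b/\sqrt M$-Lipschitz in the entries of $\sqrt M\Phi$, so Gaussian concentration gives (ii). Both tools can be found in \cite{vershynin}.

\medskip
\textbf{\textit{Probability of a nearly invisible difference:}}
Let $\Omega=\setZ^p\subset\R^{pL}$, with uniform probability measure $\mu$. For $p=2$ put $F(z_1,z_2)=G(z_1)-G(z_2)$. For $p=1$ put $F(z)=G(z)-\bar x$, where $\bar x\in\setX$ is fixed. Let $F_0(z)$ be the value of $F$ after the detail variables of $z$ are set to zero, and let $H=F-F_0$. Then $F$ and $F_0$ are $\sqrt2$-Lipschitz, $H$ is $2\sqrt2$-Lipschitz, and
\[
\|H\|\le2\beta,\qquad\|F\|\le R_c+\beta\le2R_c .
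\]

A point of $\Omega$ consists of $p$ codewords and $p$ detail vectors. The \emph{cell} $\Omega(z,s)$ is the set of $z'\in\Omega$ for which each of these blocks is within $s$ of the corresponding block of $z$. On this cell $\|z'-z\|\le2s$ and $\|F(z')-F(z)\|\le3s$. Shrinking each latent ball toward the corresponding block of $z$ shows that
\[
\mu(\Omega(z,s))\ge\frac1{V(s)},\qquad V(s)=\max\{1,R_c/s\}^{pD}\max\{1,R_v/s\}^{pk}.
\]

Set $\kappa=\max\{1,\sqrt{pL/M}\}$ and $\Omega_\rho=\{z:\rho/2\le\|F(z)\|<4\rho\}$. We estimate two events:
\begin{align*}
\setA(\rho,t)&=\{\exists z':\ \rho\le\|F(z')\|<2\rho,\ \|\Phi F(z')\|\le t\},\\
\setA'(\rho,t,a)&=\{\exists z':\ \rho\le\|F(z')\|,\ \|\Phi F(z')\|\le t,\ \|\Phi H(z')\|>2t+(20\kappa+8a)\beta\}.
\end{align*}
We call such a point $z'$ a witness.

Let $0<s\le\rho/12$. Fix $z$ for which $u=F(z)$ has norm at least $\rho/2$, and let $\Pi$ be the projector onto $u^\perp$. The variables
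\[
X=\sup_{z'\in\Omega(z,s)}\|\Phi\Pi(F(z')-u)\|,\qquad Y=\sup_{z'\in\Omega(z,s)}\|\Phi\Pi H(z')\|
\]
are functions of $\Phi\Pi$, which is independent of $\Phi u$. By Lemma \ref{lm:gauss}(ii), $\Prob(X>3s(2\kappa+a))\le e^{-Ma^2/2}$. Integrating this tail gives $(\E X^{2M})^{1/(2M)}\le C\kappa s$.

On the cell, $F(z')=(1+\gamma)u+\Pi(F(z')-u)$ with $|\gamma|\le3s/\|u\|\le1/2$. So if the cell contains a witness for either event, then $\|\Phi u\|\le2(t+X)$. Conditionally on $\Phi\Pi$, this has probability at most $(4\sqrt e\,(t+X)/\rho)^M$. Hence the cell contains a witness for $\setA$ with probability at most
\begin{equation}\label{eq:cell}
\big(C(t+\kappa s)/\rho\big)^M .
\end{equation}

For $\setA'$ assume also that $s\le\beta\le\rho/12$. The component of $H(z')$ along $u$ is then no longer than $u$, so a witness in the cell satisfies
\[
\|\Phi H(z')\|\le\|\Phi u\|+Y\le2t+2X+Y .
\]
This forces $2X+Y>(20\kappa+8a)\beta$. Lemma \ref{lm:gauss}(ii) gives $\Prob(Y>(8\kappa+2a)\beta)\le e^{-Ma^2/2}$. Together with the tail of $X$, the forced event has probability at most $2e^{-Ma^2/2}$, and it depends only on $\Phi\Pi$. Conditioning as before and using Cauchy--Schwarz, we obtain (\ref{eq:cell}) with an additional factor $e^{-Ma^2/4}$.

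Finally, a witness $z'$ belongs to the cell of every $z\in\Omega(z',s)$. These points $z$ have total measure at least $1/V(s)$ and satisfy $\|F(z)\|\ge\rho/2$. For the event $\setA$ they lie in $\Omega_\rho$. Integrating over $z$ and applying Markov's inequality proves the following.
\begin{lemma}\label{lm:witness}
If $0<s\le\rho/12$, then
\[
\Prob(\setA(\rho,t))\le\mu(\Omega_\rho)\,V(s)\big(C(t+\kappa s)/\rho\big)^M .
\]
If $0<s\le\beta\le\rho/12$ and $a\ge0$, then
\[
\Prob(\setA'(\rho,t,a))\le V(s)\big(C(t+\kappa s)/\rho\big)^Me^{-Ma^2/4}.
\]
\end{lemma}

\textbf{\textit{Stability at all scales:}}
Let $B(s)=sV(s)^{1/M}$, so that $B(s)\ge s$. Suppose $M>pL$. Then $\kappa=1$, and $B$ extends to an increasing bijection of $[0,\infty)$. For a constant $K\ge12$ and $j\in\Z$, define $s_j$ by $B(s_j)=2^j/K$. Lemma \ref{lm:witness} with $s=t=s_j$ gives
\[
\Prob(\setA(2^j,s_j))\le\mu(\Omega_{2^j})(C/K)^M .
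\]
Each point lies in at most three of the sets $\Omega_{2^j}$. The sum over all $j$ is therefore at most $3(C/K)^M$, which is at most $e^{-M}/4$ for a large absolute $K$. The factor $\mu(\Omega_{2^j})$ is what lets us sum over infinitely many scales without a loss in the exponent.

Outside these events, $2^j\le\|F(z)\|<2^{j+1}$ implies $\|\Phi F(z)\|>s_j$, and so $\|F(z)\|\le2K\,B(\|\Phi F(z)\|)$. The argument used only the Lipschitz property of $F$. It therefore also applies to $F_0$ as a function on $\setB^D(r_c)^p$, with $k=0$.
\begin{lemma}\label{lm:holder}
If $M>pL$, then with probability at least $1-e^{-M}/4$,
\[
\|F(z)\|\le C\,B(\|\Phi F(z)\|)\qquad\text{for all }z\in\Omega .
\]
If $M>pD$, then with probability at least $1-e^{-M}/4$,
\[
\|F_0(z)\|\le C\,B_0(\|\Phi F_0(z)\|)\qquad\text{for all }z\in\Omega,\qquad\text{where }B_0(s)=\max\{s,A(s)\}.
\]
\end{lemma}

\textbf{\textit{Amplification of the details:}}
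A bound on $\|\Phi H\|$ over all of $\Omega$ would be too weak on the plateau. We bound it only at points where $F$ is large and $\Phi F$ is small. Assume $M>pD$. For $0<s\le\beta$,
\begin{equation}\label{eq:BA}
\frac{B(s)}{A(\beta)}=\Big(\frac{R_v}{\beta}\Big)^{pk/M}\Big(\frac s\beta\Big)^{1-pL/M}.
\end{equation}
The function $\phi(t)=t/\beta+\sqrt{1+\log_+\Lambda(t)}$ is continuous, strictly increasing and unbounded. Moreover $\phi\ge\kappa$. This is clear if $M>pL$, and otherwise $\kappa^2=pL/M\le1+pk/M\le1+\log\Lambda(t)$.

For each integer $j>\phi(0)$, define $t_j>0$ by $\phi(t_j)=j$. Now let $s_j=\min\{t_j,\beta\}$ if $M>pL$, and $s_j=\beta$ otherwise. By (\ref{eq:BA}) and the definition of $\phi$,
\[
B(s_j)/A(\beta)\le\Lambda(t_j)\le e^{j^2},\qquad t_j\le j\beta,\qquad t_j+\kappa s_j\le2js_j .
\]
For any constant $K$, Lemma \ref{lm:witness} then gives
\[
\Prob\big(\setA'(12A(\beta),t_j,Kj)\big)\le\big(Cj\,e^{j^2-K^2j^2/4}\big)^M .
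\]
For a large absolute $K$ these probabilities sum to at most $e^{-M}/4$.

Suppose that none of the events occurs and that $\|F(z)\|\ge12A(\beta)$. Put $t=\|\Phi F(z)\|$ and $j=\lfloor\phi(t)\rfloor+1$. Then $t<t_j$ and $j\le2\phi(t)$, so $\|\Phi H(z)\|\le(22+8K)j\beta\le C\beta\phi(t)$. We have shown:
\begin{lemma}\label{lm:detail}
If $M>pD$, then with probability at least $1-e^{-M}/4$, every $z$ with $\|F(z)\|\ge12A(\beta)$ satisfies
\[
\|\Phi H(z)\|\le C\big(t+\beta\sqrt{1+\log_+\Lambda(t)}\big),\qquad t=\|\Phi F(z)\| .
\]
\end{lemma}

\textbf{\textit{Recovery guarantee:}}
Let $\bar x$ be a point of $\setX$ nearest to $x^*$. When $p=1$, we choose it before $\Phi$ is drawn and use it in the definition of $F$. Lemma \ref{lm:gauss}(ii) with $a=3$ gives the operator norm bound $\|\Phi\|\le5\sqrt{N/M}$ and, when $p=1$, the bound $\|\Phi(x^*-\bar x)\|\le4\eta$. They fail with total probability at most $2e^{-9M/2}\le e^{-M}/4$. We work on the event that these bounds hold together with the applicable parts of Lemmas \ref{lm:holder} and \ref{lm:detail}. Its probability is at least $1-e^{-M}$.

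We claim that
\begin{equation}\label{eq:modulus}
\|F(z)\|\le C\,\Psi(t)\qquad\text{for all }z\in\Omega,\quad\text{where }t=\|\Phi F(z)\| .
\end{equation}
If $M\le pD$, then $\Psi=R_c$ and the claim follows from $\|F\|\le2R_c$. So let $M>pD$.

If $\Lambda(t)<1$, then $M>pL$ and $t<\beta$. Lemma \ref{lm:holder}, (\ref{eq:BA}) and (\ref{eq:psiA}) give
\[
\|F(z)\|\le CB(t)\le C\Lambda(t)A(\beta)\le C\Psi(t).
\]

If $\Lambda(t)\ge1$, then $\Psi(t)=\min\{R_c,B_0(t+\lambda(t)\beta)\}\ge A(\beta)$, so we may assume $\|F(z)\|\ge12A(\beta)$. Lemma \ref{lm:detail} and the bound $\|\Phi H\|\le10\sqrt{N/M}\beta$ show that
\[
\|\Phi F_0(z)\|\le t+\|\Phi H(z)\|\le C(t+\lambda(t)\beta).
\]
Since $B_0(as)\le aB_0(s)$ for $a\ge1$, Lemma \ref{lm:holder} yields
\[
\|F(z)\|\le\|F_0(z)\|+2\beta\le C\,B_0(t+\lambda(t)\beta).
\]
Together with $\|F\|\le2R_c$, this proves (\ref{eq:modulus}).

The vector $\hat x-\bar x$ is a value of $F$. By (\ref{eq:decoder}),
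\[
\|\Phi(\hat x-\bar x)\|\le2\|y-\Phi\bar x\|+\tau\le2\|\Phi(x^*-\bar x)\|+2\|w\|+\tau .
\]
We insert this in (\ref{eq:modulus}), and use (\ref{eq:doubling}) and $\|x^*-\hat x\|\le\eta+\|\hat x-\bar x\|$. This gives (\ref{eq:uniform}) and (\ref{eq:fixed}), and part (a) is proved.

\medskip
\textbf{\textit{Generators with a prescribed range:}}
We turn to the lower bounds. Fix $0<b\le\rho\le R_c$ with $b\le\beta$. For $S\subset\{1,\dots,N\}$, let $\R^S$ be the space of vectors supported on $S$. A \emph{patch} is a set
\[
\{\alpha+g+\alpha'+f:\ g\in\R^S,\ \|g\|\le\rho,\ f\in\R^{S'},\ \|f\|\le b\},
\]
where $|S|\le D$, $|S|+|S'|\le L$, $\|\alpha\|\le50\rho$ and $\|\alpha'\|\le50b$. Its \emph{coarse label} is $(\alpha,S)$ and its \emph{fine label} is $(\alpha',S')$. A $(Q_1,Q_2)$-\emph{family} consists of at most $Q_1$ groups, each made of at most $Q_2$ patches with a common coarse label.

Suppose that, for some $K\ge1$,
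\begin{equation}\label{eq:capacity}
Q_1\le(KR_c/\rho)^D,\qquad Q_1Q_2\le(KR_c/\rho)^D(KR_v/b)^k .
\end{equation}
We build a generator whose range contains a scaled copy of the family. Dividing the patches, $\rho$ and $b$ by $K$ reduces the task to $K=1$.

By comparison of volumes, a maximal $\rho/8$-separated subset of $\setB^D(R_c/4)$ has at least $(2R_c/\rho)^D$ points $c_i$. The balls of radius $\rho/24$ about them lie in $\setB^D(r_c)$ and are at least $\rho/24$ apart. In the same way, $\setB^k(r_v)$ contains $Q_v\ge(R_v/b)^k$ balls of radius $b/24$, with centers $v_j$, that are at least $b/24$ apart. If $k=0$ we take $Q_v=1$.

Cut each group into as few batches of at most $Q_v$ patches as possible. There are at most $Q_1(1+Q_2/Q_v)\le2(R_c/\rho)^D$ batches. Give each batch its own center $c_i$, and give the patches within a batch distinct centers $v_j$. On the product of balls assigned to a patch, use the coordinates
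\[
(\xi,\zeta)=48(c-c_i,v-v_j)\in\setB^D(2\rho)\times\setB^k(2b).
\]
Copy the first $|S|$ entries of $(\xi,\zeta)$ into a vector $g\in\R^S$, and the next $|S'|$ entries into a vector $f\in\R^{S'}$. With $\pi_b$ the projection onto $\setB^N(b)$, define
\[
G_1(c)=\alpha+g,\qquad G_2(c,v)=\alpha'+\pi_b(f).
\]
The map $G_1$ depends only on $c$, because $|S|\le D$ and the coarse label is common to the batch. Every point of the patch is a value of $G_1+G_2$, since it needs only $\|\xi\|\le\rho+b$ and $\|\zeta\|\le b$.

Both maps are $48$-Lipschitz on each piece of their domains. Also $\|G_1\|\le52\rho$ with pieces $\rho/24$ apart, and $\|G_2\|\le51b$ with pieces $b/24$ apart. So both are $C$-Lipschitz. By Kirszbraun's theorem \cite{kirszbraun}, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend both maps in this way. Then $G_1+\pi_{51b}\circ G_2$ is $C$-Lipschitz, and it varies by at most $102\beta$ when only $v$ changes. Multiplying it by a small absolute constant makes it admissible.
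\begin{lemma}\label{lm:realize}
There is an absolute constant $c_1\in(0,1/7]$ such that, for every $(Q_1,Q_2)$-family satisfying (\ref{eq:capacity}), some admissible generator has in its range all patches of the family multiplied by $c_1/K$.
\end{lemma}

\textbf{\textit{Approximate null vectors with short labels:}}
Let $m=M+1\le n\le N$ and $\nu=\sqrt{n/m}$. We identify $\R^m\subset\R^n\subset\R^N$ with spans of the first standard basis vectors $e_i$. For $\Phi\in\R^{M\times N}$, let $P$ be the orthogonal projector of $\R^n$ with kernel $\ker\Phi\cap\R^n$. Then $\Phi P=\Phi$ on $\R^n$, and $\sum_{i\le n}\|Pe_i\|^2\le M$. We call $\Phi$ \emph{regular} if
\[
\Gamma(\Phi):=\|\Phi e_1\|^2+\frac1n\sum_{i\le n}\|\Phi e_i\|^2+\nu^2\|Pe_1\|^2+\frac{\nu^2}m\sum_{i\le m}\|Pe_i\|^2\le49 .
\]
We construct two small families of patches that contain a confusable pair for every regular matrix. Four elementary facts are needed. A coordinate of a point in a box is called \emph{free} if it is not an endpoint of its interval.
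\begin{itemize}
\item[(F1)] If $M$ linear equations have a solution in a box, they have one there with at most $M$ free coordinates. Any extreme point of the set of solutions in the box will do.
\item[(F2)] Let $W$ be a matrix. The coordinates of a vector in a set $J$ can be rounded to adjacent multiples of $h$ so that the rounding error $r$ satisfies $\|Wr\|^2\le h^2\sum_{i\in J}\|We_i\|^2$. Independent unbiased rounding achieves this in expectation.
\item[(F3)] Let $q\ge1$ be an integer. Consider the points of $[0,h]^n$ with at most $l$ free coordinates, all of them multiples of $h/q^p$. Each is a sum of $p$ points of $[0,h]^n$, the $i$th of which comes from a fixed list of size at most $3^nq^l$. To see this, expand each free coordinate in $p$ digits to base $q$ and give one digit to each summand. Give the coordinates equal to $h$ to the first summand.
\item[(F4)] At most $C^n$ points of $\Z^n$ have norm at most $50\sqrt n$, by comparison of volumes.
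\end{itemize}

Let $\Phi$ be regular. Let $t\ge0$, with $t>0$ if $\theta_L>0$, and put $h=\rho/\sqrt m$. The first step produces $\alpha\in\R^m$, a set $J\subset\{1,\dots,m\}$ with $|J|\le pD$, a vector $g\in[0,h]^J$ and a vector $d\in\R^n$ such that
\begin{equation}\label{eq:step1}
\Phi(\alpha+g+d)=0,\qquad\|\alpha+g+d\|\ge3\rho,\qquad\|d\|\le42b .
\end{equation}

Suppose $\rho\le\nu b$. Take $J=\emptyset$ and $\alpha=3\rho e_1$, so that $\|P\alpha\|\le21\rho/\nu\le21b$. Since $n>M$, there is $u_0\in\ker\Phi\cap\R^n$ with $\|u_0\|=\|P\alpha\|$ and $\langle u_0,\alpha-P\alpha\rangle\ge0$. Put $d=u_0-P\alpha$. Then $\alpha+d\in\ker\Phi$ and $\|\alpha+d\|^2\ge\|\alpha-P\alpha\|^2+\|P\alpha\|^2=9\rho^2$, which gives (\ref{eq:step1}). Here we set $\alpha_1=\alpha$, and $\alpha_2=0$ if $p=2$.

Suppose instead $\rho>\nu b$. Take $u_0\in\ker\Phi\cap\R^m$ of norm $11\rho$, and $a\in h\Z^m$ with $u_0\in a+[0,h]^m$. Then $\|a\|\le12\rho$. By (F1) there is $g_0\in[0,h]^m$, with at most $M$ free coordinates, such that $\Phi(a+g_0)=0$. Let $J$ consist of $pD$ of these coordinates, or all of them if there are fewer. At most $(M-pD)_+$ free coordinates remain. Round them by (F2), with $W=P$, to multiples of $h/q^p$, where $q=\lceil(\rho/(\nu b))^{1/p}\rceil$. Call the result $g_1$, and put $d=P(g_0-g_1)$. Regularity gives
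\[
\|d\|\le\frac h{q^p}\cdot\frac{7\sqrt m}{\nu}\le7b .
\]
The vector $a+g_1+d$ lies in $\ker\Phi$ and is within $\rho+7b\le8\rho$ of $u_0$. So (\ref{eq:step1}) holds with $g$ the restriction of $g_1$ to $J$ and $\alpha=a+(g_1-g)$. Split $g_1-g$ by (F3) and add $a$ to the first summand. This gives $\alpha=\sum_{i\le p}\alpha_i$ with $\|\alpha_i\|\le13\rho$. By (F4), each $\alpha_i$ comes from a fixed list of size at most $C^mq^{(M-pD)_+}$.

The second step is the same in both cases. Put $h'=b/\sqrt n$ and write $d=a'+f$, with $a'\in h'\Z^n$ and $f\in[0,h']^n$. Then $\|a'\|\le43b$. Keeping $\alpha$ and $a'$ fixed, apply (F1) to the equations
\[
\Phi(\alpha+g+a'+f)=0,\qquad(g,f)\in[0,h]^J\times[0,h']^n .
\]
We replace $(g,f)$ by a solution with at most $M$ free coordinates in total. Let $S$ be the set of free coordinates of $g$. Let $S'$ consist of $pL-|S|$ free coordinates of $f$, or all of them if there are fewer. At most $(M-pL)_+$ free coordinates of $f$ remain. If $M>pL$, round them by (F2), with $W=\Phi$, to multiples of $h'/(q')^p$, where $q'=\lceil\max\{1,b/t\}^{1/p}\rceil$. The step size is then at most $t/\sqrt n$. If $M\le pL$, nothing needs rounding and we put $q'=1$.

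By regularity, the resulting vector $u=\alpha+g+a'+f$ satisfies $\|\Phi u\|\le7t$. The vectors $g$ and $f$ have stayed in boxes of diameters at most $\rho$ and $b$. So (\ref{eq:step1}) gives $\|u\|\ge3\rho-\rho-b\ge\rho$.

It remains to split $u$. Since $|S|\le pD$ and $|S|+|S'|\le pL$, we can partition $S$ and $S'$ into $p$ parts each, with $|S_i|\le D$ and $|S_i|+|S_i'|\le L$. Add the part of $g$ outside $S$ to $\alpha_1$. Split the part of $f$ outside $S'$ by (F3), add $a'$ to the first summand, and call the summands $\alpha_i'$. Now $\|\alpha_i\|\le14\rho$ and $\|\alpha_i'\|\le44b$. Thus $u=\sum_{i\le p}u_i$, where $u_i$ lies in the patch with labels $(\alpha_i,S_i)$ and $(\alpha_i',S_i')$.

For each $i$ the labels come from lists that do not depend on $\Phi$. There is one coarse label if $\rho\le\nu b$. Otherwise there are at most $C^mq^{(M-pD)_+}$, since $S_i$ and the part of $g$ outside $S$ each have at most $2^m$ values. By (F3) and (F4) there are at most $C^n(q')^{(M-pL)_+}$ fine labels. Take $x_1=u_1$, and take $x_2=-u_2$ if $p=2$ and $x_2=0$ if $p=1$. The negative of a patch is a patch. Using $m\le2M$ and $n\le2\nu^2M$, we obtain the next lemma, in which a factor with exponent $\theta_L=0$ is read as $1$.
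\begin{lemma}\label{lm:labels}
There is an absolute constant $C_1\ge1$ such that the following holds. Given $\rho,b,n,t$ as above, there are two $(Q_1,Q_2)$-families with
\[
Q_1^{p/M}=\begin{cases}1,&\rho\le\nu b,\\ C_1\big(\rho/(\nu b)\big)^{\theta_D},&\rho>\nu b,\end{cases}
\qquad Q_2^{p/M}=e^{C_1\nu^2}\max\{1,b/t\}^{\theta_L},
\]
such that, for every regular $\Phi$, a patch of the first family and a patch of the second contain points $x_1$ and $x_2$ with $\|x_1-x_2\|\ge\rho$ and $\|\Phi(x_1-x_2)\|\le7t$. If $p=1$, then $x_2=0$.
\end{lemma}

\textbf{\textit{Choice of the scales:}}
Fix $t\ge0$ and abbreviate $\Lambda=\Lambda(t)$ and $\lambda=\lambda(t)$. We may assume $\Psi(t)>0$, which ensures that $t>0$ if $\theta_L>0$. Put
\[
\rho=\epsilon\Psi(t),\qquad b=\min\{\rho,\beta\},\qquad K=e^{C_1},
\]
where $\epsilon\in(0,1)$ is a small absolute constant. Condition (\ref{eq:capacity}) says that $U_1\le1$ and $U_1U_2\le1$, where
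\[
U_1=\frac{Q_1^{p/M}}{(KR_c/\rho)^{pD/M}},\qquad U_2=\frac{Q_2^{p/M}}{(KR_v/b)^{pk/M}} .
\]
We verify it in three cases and reduce a fourth case to the first two.

\emph{Case 1: $\rho\le t$.} Take $n=m$. The pair $x_1=\rho e_1$, $x_2=0$ already has the properties in Lemma \ref{lm:labels}, so we may use $Q_1=Q_2=1$.

\emph{Case 2: $t<\rho\le\beta$.} Take $n=m$. Then $b=\rho$, $Q_1=1$ and $Q_2^{p/M}=K(\rho/t)^{\theta_L}$. Clearly $U_1\le1$. If $M\le pL$, then $U_1U_2\le K^{1-pL/M}\le1$. If $M>pL$, then $\Lambda A(\beta)=R_c^{pD/M}(eR_v)^{pk/M}t^{\theta_L}$, and $K\ge e$ gives
\[
U_1U_2\le\frac{K\rho}{\Lambda A(\beta)} .
\]
By (\ref{eq:psiA}), $\Psi(t)\le2\lambda\min\{1,\Lambda\}A(\beta)\le2\Lambda A(\beta)$. Hence $U_1U_2\le2K\epsilon\le1$.

\emph{Case 3: $\rho>\beta$ and $t<\lambda\beta$.} Here $b=\beta$. Take
\[
n=\min\Big\{N,\ m\max\big\{1,\lfloor C_1^{-1}\log_+\Lambda\rfloor\big\}\Big\}.
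\]
Then $\nu\ge c_0\lambda$. If $\nu>1$ we have $e^{C_1\nu^2}\le\Lambda$, and if $\nu=1$ we have $e^{C_1\nu^2}=K$. The definition of $\Lambda$ gives $\max\{1,\beta/t\}^{\theta_L}=(eR_v/\beta)^{pk/M}/\Lambda$, so
\[
U_2\le\frac{e^{C_1\nu^2}}{\Lambda}\le\frac K{\min\{1,\Lambda\}} .
\]
If $\rho\le\nu\beta$, then $Q_1=1$ and $\nu>1$, so $U_1\le1$ and $U_2\le1$. If $\rho>\nu\beta$, we use $pD/M\ge1-\theta_D$ and (\ref{eq:psiA}) to get
\[
U_1\le\frac{C_1\rho}{A(\nu\beta)}\le C_1\epsilon\min\{1,\Lambda\}\frac{A(2\lambda\beta)}{A(\nu\beta)}\le C\epsilon\min\{1,\Lambda\}.
\]
Both conditions hold when $\epsilon$ is small.

In these three cases we apply Lemma \ref{lm:realize}. Note that a union of $Q$ families with the same $(Q_1,Q_2)$ satisfies (\ref{eq:capacity}) with $KQ^{1/D}$ in place of $K$. Taking $Q=2$ gives one generator whose range contains a confusable pair for every regular matrix. The factor $c_1\le1/7$ turns the bound $7t$ into $t$.

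We can also cover every $\Phi$ with $\|\Phi\|_F^2\le4N$. Consider the $Nn$ column permutations that first shift all $N$ columns cyclically and then shift the first $n$ columns cyclically. Over these permutations, each of the first two terms of $\Gamma$ averages to $\|\Phi\|_F^2/N$. Each of the last two averages to at most $\nu^2M/n\le1$. So one of the permuted matrices has $\Gamma\le10$ and is regular. We include the correspondingly permuted copies of both families. This means $Q\le2N^2$, and costs a further factor $N^{-2/D}$.

\emph{Case 4: $t\ge\lambda\beta$.} Now $\Psi(t)\le2\min\{R_c,A(t)\}$. The quantity $\min\{R_c,A(t)\}$ is the value of $\Psi(t)$ for the parameters $L=D$ and $\beta=R_v=R_c$. For those parameters Case 1 or Case 2 always applies. The generators obtained there, regarded as functions of $(c,v)$ that ignore $v$, are admissible for the present parameters.

The four cases are exhaustive, and we conclude:
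\begin{lemma}\label{lm:pair}
For every $t\ge0$ there are $n$ and an admissible $G$ such that, for every regular $\Phi$, some $x_1,x_2\in\setX$ satisfy
\[
\|\Phi(x_1-x_2)\|\le t,\qquad\|x_1-x_2\|\ge c_0\Psi_p(t),
\]
with $x_2=0$ if $p=1$. Another admissible $G$ has the same property for every $\Phi$ with $\|\Phi\|_F^2\le4N$, with $c_0N^{-2/D}$ in place of $c_0$.
\end{lemma}

\textbf{\textit{Lower bounds for all decoders:}}
Given $\Phi$, let $\Theta\in\R^{M\times N}$ have orthonormal rows whose span contains the rows of $\Phi$. Put $\tilde\Phi=\sqrt{N/M}\,\Theta$, so that $\|\tilde\Phi\|_F^2=N$. The value $\Gamma(\Phi)$ depends only on $\Phi^T\Phi$. If $\Phi$ is Gaussian, the laws of $\Phi^T\Phi$ and $\tilde\Phi^T\tilde\Phi$ are invariant under permutations of the coordinates. Hence $\E\Gamma(\Phi)\le4$ and $\E\Gamma(\tilde\Phi)\le4$. By Markov's inequality, each of the two matrices is regular with probability greater than $0.9$.

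Let $p=2$ and $t=\max\{\sqrt{N/M}\eta,\sigma\}$, and write $\setE=\setE(G,\Phi;\eta,\sigma)$. We always have $\setE\ge\eta$. Indeed, if $x\in\setX$ and $u\in\ker\Phi$ has norm $\eta$, then $x+u$ and $x-u$ give the same data.

If $\sigma>\sqrt{N/M}\eta$, apply Lemma \ref{lm:pair} to $\Phi$. The signal $x_1$ without noise and the signal $x_2$ with noise $\Phi(x_1-x_2)$ give the same data. So $2\setE\ge\|x_1-x_2\|$.

Otherwise apply Lemma \ref{lm:pair} to $\tilde\Phi$, which needs no normalization of $\Phi$. Then $\|\Theta(x_1-x_2)\|\le\eta$. The signal $x_2+\Theta^T\Theta(x_1-x_2)$ is within $\eta$ of $x_2$ and has the same image under $\Phi$ as $x_1$. So $2\setE\ge\|x_1-x_2\|-\eta$.

In both cases $4\setE\ge\eta+\|x_1-x_2\|$. By (\ref{eq:doubling}), $\Psi_2(t)\ge\Psi_2(\sqrt{N/M}\eta+\sigma)/4$. The two generators of Lemma \ref{lm:pair} now give parts (b) and (c).

For part (d), use Lemma \ref{lm:pair} with $p=1$ and $t=\sigma$. Take $x^*=0$ and $w=\Phi x_1$. Then $\hat x=x_1$ fits the data exactly, and $\|x^*-\hat x\|\ge c_0\Psi_1(\sigma)$. This completes the proof of Theorem \ref{thm:main}.

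\section{CONCLUSION}
We determined, up to absolute constants, the worst-case uniform recovery error for Lipschitz generators with a codeword and a detail variable. Least squares with a Gaussian matrix attains this error at every number of measurements and every noise level. The constants were not optimized, and a particular trained generator may be easier than the worst case. As in \cite{bora,xzr}, the guarantee does not address the cost of solving (\ref{eq:decoder}), but it applies to any solver through its optimization error $\tau$.

\end{document}
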